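# The cost of interpolation in long-time control of neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how long the neural ODE $\dot x=w(t)\tanh(x)+b(t)$ in $\mathbb R^d$ must run with bounded controls in order to fit $n$ separated data points with arbitrary labels. The answer is $n^{1/(d+2)}$ for classification, $n^{1/(d+1)}$ for exact interpolation, and the minimum of $(n\log\frac1\varepsilon)^{1/(d+2)}$ and $n^{1/(d+1)}$ at accuracy $\varepsilon$. The upper bounds hold for all labels, and the lower bounds for all but an exponentially small fraction of them. This identifies the stopping time of $\ell^1$-penalized optimal controls as a function of the sample size, the width and the horizon, a question raised by Esteve-Yagüe and Geshkovski. We also obtain a generalization bound that is polynomial in the $L^1$ norm of the control, with the optimal degree, and the optimal exponent for approximating Hölder functions.

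**Keywords.** Neural ODEs; simultaneous controllability; minimal time; sparsity; metric entropy; generalization.

**AMS Subject Classification.** 93B05; 49J15; 68T07; 41A46.

## 1. Introduction

### 1.1. Motivation

Neural ODEs of fixed width can interpolate any finite dataset. This has been proved by Lie algebraic methods and by explicit constructions [1, 8, 16, 19, 21]. For learning, one also needs the price of interpolation. The size of the control determines how long the dynamics must run, which fits survive regularization, and whether a fit says anything about unseen data. We compute this price for the hyperbolic tangent activation.

### 1.2. An optimal control perspective

Given samples $\{x^{(i)},y^{(i)}\}_{i\in[n]}\subset\mathbb R^d\times\mathbb R$, where $[n]=\{1,\dots,n\}$, consider

$$\dot{\mathbf x}_i(t)=w(t)\tanh(\mathbf x_i(t))+b(t),\qquad \mathbf x_i(0)=x^{(i)}.\tag{1.1}$$

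The activation acts componentwise, and the control $u=(w,b)$, with values in $\mathbb R^{d\times d}\times\mathbb R^d$, is shared by all trajectories. We read the prediction from the first coordinate. The empirical risk at time $t$ is thus $\mathscr E(t)=\frac1n\sum_i\mathrm{loss}((\mathbf x_i(t))_1,y^{(i)})$.

Esteve-Yagüe and Geshkovski [10] studied the minimization of

$$\mathscr J_T(u)=\int_0^T\mathscr E(t)\,dt+\int_0^T\|u(t)\|_1\,dt\qquad\text{subject to }\|u(t)\|_1\le M,\tag{1.2}$$

where $\|\cdot\|_1$ sums the absolute values of the entries. System (1.1) is the one used in their experiments. For the least squares and cross-entropy losses, among others, [10, Theorem 2.1] states that every minimizer $u_T$ has a *stopping time* $T^*\le T$. Namely, $\|u_T(t)\|_1=M$ a.e. before $T^*$, $u_T=0$ a.e. after $T^*$, and $\mathscr E$ is smallest at $T^*$. Consequently,

$$MT^*+T\mathscr E(T^*)\le\mathscr J_T(u_T).\tag{1.3}$$

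### 1.3. The role of $n$ and $d$

In [10], the right-hand side of (1.3) is bounded by a constant that comes from an unspecified interpolating control. All dependence on the learning task sits in that constant, and its dependence on the width $d$ is posed there as an open problem.

Neither of the usual arguments gives the answer. Constructions that steer the points one after another take a number of steps linear in $n$. Grönwall's inequality only forces a time logarithmic in the inverse separation of the points.

### 1.4. Our contributions

The following statements hold up to logarithmic factors, for every $d\ge2$ and polynomially separated inputs.

- The minimal time needed for arbitrary labels is $n^{1/(d+2)}$ for classification and $n^{1/(d+1)}$ for exact simultaneous control. We also determine the whole transition between the two (Theorem 2.1).
- For random labels, the stopping time of (1.2) is $\min\{(n\log T)^{1/(d+2)},n^{1/(d+1)}\}$ for least squares and $n^{1/(d+2)}+\log T$ for cross-entropy (Corollary 2.1).
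- Controls of $L^1$ norm $\Lambda$ generalize from $\Lambda^{d+2}$ samples, without any regularity in time. This exponent cannot be lowered (Theorem 2.2).
- Such controls approximate $\alpha$-Hölder functions at the optimal rate $\Lambda^{-\alpha(d+2)/d}$ (Corollary 2.2).

### 1.5. Outline

Section 2 contains the statements and a comparison with earlier work. The proofs occupy Section 3, and Section 4 lists open problems.

## 2. Main results

### 2.1. Setup

Fix $d\ge2$. The letters $C,c$ denote positive constants that depend only on $d$, unless we indicate otherwise. We write $|\cdot|$ for the maximum norm and the associated operator norm.

A control is an integrable function $u=(w,b)$ on a bounded interval. Its *cost* is

$$\|u\|:=\int\|u(t)\|_1\,dt.$$

We denote by $\Phi_u:\mathbb R^d\to\mathbb R^d$ its flow map at the final time, and by $f_u=(\Phi_u)_1$ its predictor. Reparametrizing time changes neither $\Phi_u$ nor $\|u\|$. Under the constraint in (1.2), minimal time is therefore minimal cost divided by $M$.

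**Assumption 1** (Separated inputs). We have $n\ge2$, and $x^{(1)},\dots,x^{(n)}\in[-1,1]^d$ are $\delta$-separated for some $\delta\in(0,1]$, meaning that $|x^{(i)}-x^{(j)}|\ge\delta$ for $i\ne j$.

We set

$$N:=\frac n\delta,\qquad \ell:=\log N,\qquad \mathsf K(n,\varepsilon):=\min\Big\{\big(n\log\tfrac1\varepsilon\big)^{\frac1{d+2}},\ n^{\frac1{d+1}}\Big\},$$

with $\mathsf K(n,0)=n^{1/(d+1)}$. For inputs drawn independently from a bounded density, one may take $\ell=O(\log n)$ with high probability.

### 2.2. Main result

**Theorem 2.1.** *Let Assumption 1 hold.*

*(i) For every $\varepsilon\in[0,e^{-4}]$ and all labels $y^{(i)}\in[-1,1]$, there is a control $u$ with*

$$\max_i|f_u(x^{(i)})-y^{(i)}|\le\varepsilon,\qquad \|u\|\le C\,\mathsf K(n,\varepsilon)\,\ell^5.$$

*(ii) For all $\delta$-separated targets $z^{(i)}\in[-1,1]^d$, there is a control $u$ with*

$$\Phi_u(x^{(i)})=z^{(i)}\ \text{ for all }i,\qquad \|u\|\le C\,n^{\frac1{d+1}}\ell^5.$$

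*In both cases $u$ is piecewise constant and the $n$ trajectories stay in $\{|x|\le C\ell^2\}$. Conversely, let $n\ge n_0(d)$.*

*(iii) Let the labels be independent and uniform in $[-1,1]$. With probability at least $1-2e^{-n}$, for all $\varepsilon\in[0,e^{-4}]$ and all controls $u$,*

$$\frac1n\sum_i|f_u(x^{(i)})-y^{(i)}|^2\le\varepsilon^2\quad\Longrightarrow\quad\|u\|\ge c\,\mathsf K(n,\varepsilon).$$

*(iv) Let the labels be independent uniform signs. With probability at least $1-e^{-n/16}$, every control with $y^{(i)}f_u(x^{(i)})\ge\frac12$ for at least $3n/4$ indices satisfies $\|u\|\ge c\,n^{1/(d+2)}$.*

Applying (iii) to the first coordinates of random targets shows that (ii) is also sharp up to logarithms.

*Sketch of the proof.* A flow of cost $\Lambda$ amplifies perturbations by at most $e^\Lambda$. It is a composition of about $\Lambda$ analytic maps, and at resolution $e^{-\Lambda}$ each has about $\Lambda^d$ relevant Taylor coefficients. It therefore carries at most about $\Lambda^{d+1}$ numbers, each with $\Lambda$ relevant digits. This gives the lower bounds.

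The main work is to show that all this information can be used on an arbitrary dataset. Ignore logarithms, and split the data into groups of $k^{d+1}$ points. We build a closed loop of cost $k$ whose linearization controls the points of any one group independently. Perturbing the loop only yields displacements of size $e^{-k}$. We superpose one perturbation per group, at decreasing scales, so that each group stores its labels in its own block of digits. Finally, $k$ iterations of a horseshoe bring the correct block to order one, for all points at once.

### 2.3. The stopping time

**Corollary 2.1.** *Let Assumption 1 hold, fix $M>0$, and let $n\ge n_0(d,M)$ and $T\ge n/\delta$. Let $T^*$ be the stopping time of any minimizer of (1.2).*

*(i) For $\mathrm{loss}(z,y)=(z-y)^2$ and labels in $[-1,1]$,*

$$c_M\,\mathsf K(n,1/T)\le T^*\le C_M\,\mathsf K(n,1/T)\,\ell^9.$$

*(ii) For $\mathrm{loss}(z,y)=\log(1+e^{-yz})$ and labels in $\{\pm1\}$,*

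$$c_M\big(n^{\frac1{d+2}}+\log T\big)\le T^*\le C_M\big(n^{\frac1{d+2}}\ell^7+\log T\big).$$

*The upper bounds hold for all labels, and they also bound $T\mathscr E(T^*)$. The lower bounds hold on the events of Theorem 2.1(iii) and (iv), respectively.*

### 2.4. Generalization and approximation

Let $\mathscr F_\Lambda$ be the set of predictors $f_u$ with $\|u\|\le\Lambda$, restricted to $[-1,1]^d$. Let $\mathcal N(\mathscr F_\Lambda,\varepsilon)$ be its covering number in the uniform norm.

**Theorem 2.2.** *For $\Lambda\ge1$ and $\varepsilon\in(0,1]$,*

$$\log\mathcal N(\mathscr F_\Lambda,\varepsilon)\le C\Lambda\big(\Lambda+\log\tfrac1\varepsilon\big)^{d+1}.\tag{2.1}$$

*Suppose moreover that the samples are i.i.d. with inputs in $[-1,1]^d$, and that the loss takes values in $[0,1]$ and is 1-Lipschitz in its first argument. Then for $s>0$, with probability at least $1-e^{-s}$, every control $u$ satisfies*

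$$\Big|\mathbb E\,\mathrm{loss}(f_u(x),y)-\frac1n\sum_i\mathrm{loss}(f_u(x^{(i)}),y^{(i)})\Big|\le C\sqrt{\frac{(1+\|u\|)^{d+2}+s}{n}}.\tag{2.2}$$

The exponent $d+2$ is optimal. By Theorem 2.1(i), for large $\Lambda$ the class $\mathscr F_\Lambda$ realizes all sign patterns, with margin $\frac12$, on a set of $c(\Lambda/\log^5\Lambda)^{d+2}$ points. Given a sample of half that size from this set, some predictor fits the sample and errs on every unseen point.

**Corollary 2.2.** *Let $\alpha\in(0,1]$ and $p\in[1,\infty)$. Let $\mathcal H^\alpha$ consist of the functions $f:[-1,1]^d\to[-1,1]$ with $|f(x)-f(x')|\le|x-x'|^\alpha$. For $\Lambda\ge2$, with constants depending on $d,\alpha,p$,*

$$c\,\Lambda^{-\frac{\alpha(d+2)}d}\le\sup_{f\in\mathcal H^\alpha}\ \inf_{\|u\|\le\Lambda}\|f-f_u\|_{L^p}\le C\Big(\frac{\Lambda}{\log^7\Lambda}\Big)^{-\frac{\alpha(d+2)}d}.$$

### 2.5. Discussion

**Remark 1** (The width). The inputs need not be in general position, and may all lie on a line. Padding them with zeros, as in augmented neural ODEs [9], therefore improves the exponent with each added coordinate.

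**Remark 2** (Separation). Some dependence on $\delta$ is necessary. Two inputs at distance $\delta$ with labels $\pm1$ require a cost of at least $\log(1/\delta)$, by Grönwall's inequality.

**Remark 3** (The dynamics). An affine change of variables transfers our results to the logistic activation.

Polynomial entropy holds much more generally. Consider $\dot x=\sum_jw_j(t)\sigma(a_j(t)\cdot x+b_j(t))$ with any number of neurons, where $\sigma$ is bounded and holomorphic on a strip around $\mathbb R$, $\|a_j\|_1\le1$ and $\int\sum_j|w_j|\le\Lambda$. Lemma 3.7 below, with $S=1+C_\sigma\Lambda$, bounds the entropy by $C_\sigma\Lambda^{d+1}(\Lambda+\log\frac1\varepsilon)^{d+1}$. We do not claim that this exponent is sharp.

**Remark 4** (Time and layers). Controls with $J$ constant pieces and cost at most $\Lambda$ are parametrized by an $\ell^1$ ball of dimension $J(d^2+d)$, and the predictor is $e^\Lambda$-Lipschitz in these parameters. Their entropy at a fixed scale is thus $O(J\Lambda)$, so fitting random signs requires $J\Lambda\ge cn$. Nearly optimal controls must therefore switch many times per unit of time. The horizon measures the total weight of a residual network, and can be far smaller than its number of layers.

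### 2.6. Related work

Simultaneous controllability is proved in [1, 8, 16, 19, 21]. For ReLU fields with $p$ neurons, [2] interpolates with $2\lceil n/p\rceil-1$ switches. Exact interpolation by sufficiently wide networks is treated in [3, 11], and [14] studies temporal sparsity for semi-autonomous systems. Cheng, Li, Lin and Shen [6] identify the minimal time with a sub-Finsler distance and compute it for one-dimensional ReLU flows. We know of no earlier matching bounds, in terms of $n$, for the cost of (1.1).

Marion [17] proves a generalization bound for Lipschitz activations and weights that are Lipschitz in time. It decays like $n^{-1/4}$ and is exponential in the size of the weights. Hanson and Raginsky [12] obtain the rate $n^{-1/2}$ under a smallness condition that makes the Chen–Fliess series converge; see also [13]. Estimate (2.2) needs neither time regularity nor smallness. In exchange, it uses analyticity, and its degree grows with $d$.

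Several ideas in our proofs come from elsewhere. Storing many labels in the digits of one number is the bit extraction technique of [4], used for optimal approximation and memorization by feedforward ReLU networks in [24, 22]. Linearizing along a closed loop is Coron's return method [7]. We also use pairwise independent hashing [5], baker's maps as digit shifts [18], targeting by chaotic dynamics [20], and the entropy of analytic functions [15]. The Riccati equation satisfied by $\tanh$ was exploited for controllability in [21].

## 3. Proofs

The upper bounds rest on Propositions 3.1 and 3.2. When proving them, we may assume that $N$ exceeds any given constant depending on $d$. Indeed, replacing $\delta$ by $c\delta$ only multiplies $\ell$ by a bounded factor.

### 3.1. Preliminary results

Costs add under composition. Reversing time shows that $\Phi_u^{-1}$ is a flow map of the same cost as $\Phi_u$. Since $\tanh$ and its first two derivatives are bounded by 1, Grönwall's inequality gives

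$$|\Phi_u(x)-x|\le\|u\|,\qquad|(\nabla\Phi_u)^{\pm1}|\le e^{\|u\|}.\tag{3.1}$$

For controls $u,u'$ on the same interval and $\Lambda=\|u+su'\|$, the variational equations likewise give

$$|\partial_s\Phi_{u+su'}|\le e^{\Lambda}\|u'\|,\qquad|\partial_s^2\Phi_{u+su'}|\le3e^{4\Lambda}\|u'\|^2.\tag{3.2}$$

These bounds also hold at intermediate times.

All our controls are concatenations of three kinds of constant controls:

- the *translation* $x_i\mapsto x_i+s$, of cost $|s|$;
- the *elementary shear* $x_i\mapsto x_i+s\tanh x_j$, with $j\ne i$, of cost $|s|$;
- the *zoom* $x_i\mapsto Z_\lambda(x_i):=\operatorname{arsinh}(\lambda\sinh x_i)$, with $\lambda>0$, of cost $|\log\lambda|$. It is the flow of $\dot x_i=\pm\tanh x_i$.

We first show that shears of high degree are cheap when their amplitude is small.

**Lemma 3.1.** *Let $D\ge1$ be an integer and $h\in(0,1]$. Set $\tau_l=\tanh(lh/D)$ and $Q(z)=\prod_{l=1}^D(1+\tau_lz)$. For a polynomial $p$ of degree at most $D$ and $i\ne j$, the shear*

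$$x_i\mapsto x_i+s\,(p/Q)(\tanh x_j)$$

*is the flow map of a control $u_s$ that is affine in $s$ and satisfies*

$$\|u_0\|\le2h,\qquad\|u_s-u_0\|\le|s|\,(CD/h)^{2D}\max_{[-1,1]}|p|.$$

*Proof.* With $z=\tanh x$ we have $\tanh(x+lh/D)=(z+\tau_l)/(1+\tau_lz)$. Partial fractions at the poles $z_l=-1/\tau_l$ give

$$\frac pQ(\tanh x)=\alpha_0+\sum_{l=1}^D\alpha_l\tanh\Big(x+\frac{lh}D\Big),\qquad\alpha_l=\frac{p(z_l)}{(z_l+\tau_l)\prod_{m\ne l}(1-\tau_m/\tau_l)}.$$

Here $|z_l|\le CD/h$, $|z_l+\tau_l|\ge c$ and $|1-\tau_m/\tau_l|\ge ch/D$. Chebyshev's growth bound gives $|p(z_l)|\le(2|z_l|)^D\max_{[-1,1]}|p|$. Estimating $\alpha_0$ by evaluation at $x=0$, we obtain $\sum_{l\ge0}|\alpha_l|\le(CD/h)^{2D}\max_{[-1,1]}|p|$.

Now translate $x_i$ by $s\alpha_0$. Then alternate translations of $x_j$ by $h/D$ with elementary shears of amplitudes $s\alpha_l$, and finally translate $x_j$ by $-h$. ∎

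Next we simulate the baker's maps

$$\mathcal B_{\alpha,\lambda}(t,s)=\big(\alpha(t-\tfrac12\operatorname{sgn}t),\ \lambda s+\tfrac12\operatorname{sgn}t\big).$$

**Lemma 3.2.** *Let $\eta\in(0,\frac1{20}]$ and $\rho=c\eta$, with $c$ small enough. In the variables $x/\rho$, each map below is approximated within $\eta$, together with its first partial derivatives, by a flow map of cost at most $C\log\frac1\eta$ that involves only the coordinates concerned.*

*(a) The map $t\mapsto\lambda t+\theta$ on $\{|t|\le1+\sinh d\}$, for $\lambda\in[0,3]$ and $|\theta|\le1$.*

*(b) The map $\mathcal B_{\alpha,\lambda}$ on $\{\eta\le|t|\le1,\ |s|\le1-\eta\}$, for $\alpha\in[2,3]$ and $\lambda\in[0,\frac12]$.*

*Proof.* On the interval in (a), $\rho^{-1}Z_{\max\{\lambda,\rho\}}(\rho t)$ is within $C\rho$ of $\lambda t$ in $C^1$. A translation completes (a).

For (b), let

$$S(t)=\tanh Z_{\rho^{-3}}(\rho t)=\frac v{\sqrt{1+v^2}},\qquad v=\rho^{-3}\sinh(\rho t).$$

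For $\rho\le|t|\le2$ we have $|v|\ge1/\rho$, whence $|S(t)-\operatorname{sgn}t|+|S'(t)|\le C\rho$. The map $s\mapsto s\pm\frac12S(t)$ is an elementary shear conjugated by a zoom, so it costs at most $C\log\frac1\eta$.

Apply in turn

$$s\mapsto\lambda s,\qquad s\mapsto s+\tfrac12S(t),\qquad t\mapsto t-\tfrac12S(s),\qquad t\mapsto\alpha t,$$

using the approximation above for the two dilations. After the second step, $s$ has the sign of $t$ and $|s|\ge\eta/2-C\rho\ge\rho$. The total $C^1$ error is thus at most $C\rho\le\eta$. ∎

Identify $t\in(-1,1)$ with the binary expansion of $(t+1)/2$. Then $\mathcal B_{2,1/2}$ removes the leading digit of $t$ and prepends it to $s$. When it acts on the coordinates $(v_i,v_j)$ of $v\in\mathbb R^d$, we call it a *shift from $i$ to $j$*.

**Definition 3.1.** A *program* of length $m$ is a composition $F$ of $m$ instructions. Each instruction is a shift, or a map $v_i\mapsto\lambda v_i+\theta$ with $\lambda\in[0,1]$ and $|\theta|\le1$. The case $\lambda=\theta=0$ is a *reset*. A point $v$ is *$\eta$-regular* for $F$ if all its successive states are bounded by $\sinh d$, and every shift acts on a pair $(t,s)$ with $\eta\le|t|\le1-\eta$ and $|s|\le1-\eta$.

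**Lemma 3.3.** *For every program $F$ of length $m$ and every $\eta\in(0,1)$, there is a flow map $H$ of cost at most $Cm(m+\log\frac1\eta)$ such that $|\sinh H(x)-F(\sinh x)|\le\eta$ whenever $\sinh x$ is $\eta$-regular. Here $\sinh$ acts componentwise.*

*Proof.* Use Lemma 3.2 with accuracy $\eta'=2^{-m-5}\eta$ and the corresponding $\rho$. Apply $Z_\rho$ to all coordinates, then the approximations of the instructions, then $Z_{1/\rho}$ to all coordinates.

After the first zoom, the scaled state is $\sinh x+O(\rho^2)$. Each instruction at most doubles the error and adds $\eta'$. By induction the error stays below $\eta/4$, so each shift acts within the domain of Lemma 3.2(b), with the correct sign of $t$. The last zoom contributes $O(\rho^2)$. ∎

### 3.2. Local controllability of large groups

**Proposition 3.1.** *Let $k\in[1,N]$. Let $x^{(1)},\dots,x^{(n)}\in[-d,d]^d$ be $N^{-3}$-separated in one fixed coordinate, and partition them into groups of at most $2k^{d+1}$ points. There are controls $u_a$, affine in $a\in(\mathbb R^d)^n$, and $d\times d$ matrices $B_{ji}$ such that, for $|a|\le e^{-C_0k\ell^3}$,*

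$$\Big|\Phi_{u_a}(x^{(j)})-x^{(j)}-\sum_iB_{ji}a_i\Big|\le e^{C_0k\ell^3}|a|^2.\tag{3.3}$$

*For these $a$, we have $\|u_a\|\le Ck\ell^3$, and the trajectories stay in $\{|x|\le C\ell^2\}$. Moreover, $|B_{ji}|\le e^{C\ell^2}$ for all $i,j$, and*

$$|B_{ji}-\mathbf 1_{i=j}\mathrm{Id}|\le\frac1{2n}\quad\text{if $i$ and $j$ belong to the same group.}\tag{3.4}$$

We use two lemmas, both under the hypotheses of the proposition. The first isolates each point from the rest of its group.

**Lemma 3.4.** *There are constants $C_1\ge1\ge c_1>0$ and at most $Ck\ell$ flow maps, each of cost at most $C_1\ell^2$, with the following property. For every $i$, one of these maps $H$ satisfies*

$$|\tanh H(x^{(i)})|\le0.9,\qquad|\tanh H(x^{(j)})-\tanh H(x^{(i)})|\ge c_1/k$$

*for all $j\ne i$ in the group of $i$.*

The second moves an isolated point along a very short loop.

**Lemma 3.5.** *Let $|\tanh x^*|\le0.9$ and $l\in[d]$. There are controls $u_s$, affine in $s\in\mathbb R$, with*

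$$\Phi_{u_0}=\mathrm{id},\qquad\|u_0\|\le C/N,\qquad\|u_s-u_0\|\le e^{Ck\ell^3}|s|,$$

*such that $X=\partial_s\Phi_{u_s}|_{s=0}$ satisfies $|X|\le N^C$ on $\mathbb R^d$, as well as*

$$|X(x^*)-e_l|\le e^{-3C_1\ell^2},\qquad|X(x)|\le e^{-3C_1\ell^2}\ \text{ if }\ |\tanh x-\tanh x^*|\ge c_1/k.$$

*Proof of Proposition 3.1.* Assign to each $i$ a map $H_i$ given by Lemma 3.4. For each of the at most $Ck\ell$ maps $H$ in turn, do the following.

1. Apply $H$.
2. For every $i$ with $H_i=H$ and every $l\in[d]$, apply the control of Lemma 3.5 with $x^*=H(x^{(i)})$ and $s=(\nabla H(x^{(i)})a_i)_l$.
3. Apply $H^{-1}$.

This defines $u_a$, with $\|u_0\|\le Ck\ell^3$ and $\|u_a-u_0\|\le e^{Ck\ell^3}|a|$. For $a=0$, each block has cost at most $C\ell^2$ and its flow map is the identity. The bound on the trajectories and (3.3) then follow from (3.1) and (3.2), with

$$B_{ji}=\nabla H_i(x^{(j)})^{-1}\;\mathbf X_i\big(H_i(x^{(j)})\big)\;\nabla H_i(x^{(i)}).$$

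Here the columns of $\mathbf X_i$ are the $d$ vector fields attached to $i$. The two outer factors have norm at most $e^{C_1\ell^2}$. Hence $|B_{ji}|\le e^{C\ell^2}$, and the left-hand side of (3.4) is at most $de^{-C_1\ell^2}\le1/(2n)$. ∎

*Proof of Lemma 3.4.* By symmetry, assume that the separated coordinate is the first. Choose $\bar k=2^q\in[4k,8k)$, set $\lambda_0=1/(4\sinh d)$, and choose an integer $m\le C\ell$ with $2^{m-1}\lambda_0N^{-3}\ge1$. Draw $\lambda\in[0,\lambda_0]$ and $\theta\in[-\frac12,\frac12]$ uniformly and independently. Run the following program on $v=\sinh x^{(i)}$.

1. Replace $v_1$ by $\lambda v_1+\theta$, and reset all other coordinates.
2. Make $m$ shifts from 1 to 2, and reset $v_2$.
3. For each $j\ge2$, make $q$ shifts from 1 to $j$.

After the second stage, $v_1=2\mathsf h_i-1$, where

$$\mathsf h_i=\big\{2^{m-1}(\lambda\sinh x_1^{(i)}+\theta+1)\big\}$$

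and braces denote the fractional part. At the end, $v_1=2\{\bar k^{d-1}\mathsf h_i\}-1$. The other coordinates are then odd multiples of $1/\bar k$, and together they determine $\lfloor\bar k^{d-1}\mathsf h_i\rfloor$.

**Step 1: collisions.** Fix $i$. For $j\neq i$, the difference $\mathsf h_i-\mathsf h_j$ modulo 1 depends only on $\lambda$. It is the reduction of a uniform variable on an interval of length at least 1, so its density is at most 2. With probability at least $1-8k^{d+1}\bar k^{-d-1}\ge\frac12$ over $\lambda$, we therefore have

$$\operatorname{dist}(\mathsf h_i-\mathsf h_j,\mathbb Z)>\bar k^{-d-1}\quad\text{for all $j\ne i$ in the group of $i$.}\tag{3.5}$$

Given $\lambda$, the variable $\mathsf h_i$ is uniform. So the final state of point $i$ satisfies $|v_1|\le1/\bar k$ with conditional probability $1/\bar k$.

**Step 2: regularity.** Given $\lambda$, the first coordinate of each point has density at most 1 before every shift, because the doubling map preserves this bound. The receiving coordinate has modulus at most $1-2^{-\max\{m,q\}}$. Take $\eta=N^{-C}$ so small that $\eta\le\min\{2^{-m},\bar k^{-2}/4\}$ and, by a union bound over the $C\ell$ shifts, all $n$ points are $\eta$-regular except with probability $1/(4\bar k)$.

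**Step 3: conclusion.** The three events above occur together with probability at least $1/(4\bar k)$. Let $H$ be the map of Lemma 3.3 followed by $Z_{\bar k}$ on the first coordinate. This zoom multiplies $\sinh x_1$ by $\bar k$.

By (3.5), the outputs of the program for $i$ and $j$ differ either by at least $2/\bar k$ in a coordinate other than the first, or by at least $2/\bar k^2$ in the first. Hence

$$|\sinh H(x^{(i)})|\le2,\qquad|\sinh H(x^{(j)})-\sinh H(x^{(i)})|\ge1/\bar k,$$

which implies the two required inequalities. Among $\lceil4\bar k\log(2n)\rceil$ independent draws, every $i$ has a successful one with probability at least $\frac12$. ∎

*Proof of Lemma 3.5.* By symmetry, assume $l=1$. Put $\gamma=c_1/k$ and $z^*=\tanh x^*$.

**Step 1: localized profiles.** Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m=\lceil C'k\ell^2\rceil$, and set

$$\Pi(z)=\frac{\mathsf T_m(1+(\gamma^2-z^2)/2)}{\mathsf T_m(1+\gamma^2/2)}.$$

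Then $\Pi(0)=1$, $|\Pi|\le1$ on $[-2,2]$, and $|\Pi(z)|\le2(1+\gamma)^{-m}$ for $\gamma\le|z|\le2$. By Markov's inequality for polynomials, the derivatives up to order $d$ obey the same two bounds multiplied by $Cm^{2d}$.

In Lemma 3.1 take $D=2m+d$ and $h=N^{-2}$. Since $\sum\tau_l\le hD\le1$, we have $c\le Q\le C$ on $[-1,1]$, and the derivatives of $Q$ are bounded by $C$ there. With $z=\tanh x$, define

$$\varphi_2(x)=\frac{(z-z_2^*)^{d-1}\,\Pi(z-z_2^*)}{Q(z)},\qquad\varphi_j(x)=\frac{\Pi(z-z_j^*)}{Q(z)}\quad(j\ne2).$$

The derivatives of $\varphi_j$ of orders $0,\dots,d$ are bounded by $N^C$ everywhere, and by $N^C(1+\gamma)^{-m}$ where $|z-z_j^*|\ge\gamma$. As $m\le N^2$, these exponents $C$ do not depend on $C'$. A shear with profile $s\varphi_j$ costs at most $2N^{-2}+e^{Ck\ell^3}|s|$.

**Step 2: products of profiles.** For $\mathbf t=(t_j)_{j\ne2}$, let $\Sigma_{\mathbf t}$ be the shear $x_2\mapsto x_2+\sum_{j\ne2}t_j\varphi_j(x_j)$. Let $S_s$ be the shear $x_1\mapsto x_1+s\varphi_2(x_2)$. The derivative of $\Sigma_{\mathbf t}^{-1}\circ S_s\circ\Sigma_{\mathbf t}$ with respect to $s$, at $s=0$, is

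$$Y_{\mathbf t}(x)=\varphi_2\Big(x_2+\sum_{j\ne2}t_j\varphi_j(x_j)\Big)\big(e_1-t_1\varphi_1'(x_1)e_2\big).$$

Differentiating once in each $t_j$ at $\mathbf t=0$ gives

$$Y(x)=\Big(\varphi_1(x_1)\varphi_2^{(d-1)}(x_2)\,e_1-\varphi_1'(x_1)\varphi_2^{(d-2)}(x_2)\,e_2\Big)\prod_{j\ge3}\varphi_j(x_j).$$

Since $\varphi_2$ vanishes to order exactly $d-1$ at $x_2^*$ and $|z^*|\le0.9$, we have $Y(x^*)=\alpha e_1$ with $c\le\alpha\le C$. Each term of $Y$ contains a factor from every coordinate. Thus $|Y(x)|\le N^C(1+\gamma)^{-m}$ when $|\tanh x-z^*|\ge\gamma$. Writing a mixed finite difference as an integral of the mixed derivative, we also get, for $t\in(0,1]$,

$$\Big|t^{1-d}\sum_{\iota\in\{0,1\}^{d-1}}(-1)^{d-1-\sum_j\iota_j}\,Y_{t\iota}-Y\Big|\le tN^C.$$

**Step 3: the control.** Let $u_s$ realize the composition, over all $\iota$, of the maps

$$\Sigma_{t\iota}^{-1}\circ S_{\pm st^{1-d}/\alpha}\circ\Sigma_{t\iota},$$

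with the signs of the finite difference. Each factor is the identity at $s=0$, so their derivatives add, and $|X-Y/\alpha|\le tN^C$. Choose first $C'$ large, then $t=e^{-C''k\ell^3}$ with $C''$ large. All the stated bounds follow. ∎

### 3.3. From small displacements to labels

**Proposition 3.2.** *Let Assumption 1 hold, let $k,\beta\in[1,N]$, and set*

$$R=\lceil n/k^{d+1}\rceil,\qquad A=k\ell^3+R\ell^3+R\beta\ell.$$

*For all labels in $[-1,1]$, there is a control with $\|u\|\le CA\ell$ and $\max_i|f_u(x^{(i)})-y^{(i)}|\le e^{-\beta}$. Its trajectories stay in $\{|x|\le C\ell^2\}$.*

The displacements will be amplified by a sawtooth of exponentially high frequency.

**Lemma 3.6.** *Let $L\ge2$ be an integer, $\kappa\in(0,1)$ and $\omega=2^{-L}$. There are $\rho\in(0,1)$, a flow map $\Psi$ of cost at most $CL\log(L/\kappa)$ involving only $x_1,x_2$, and a set $\mathcal G\subset[-1,1]$ of measure at least $2-\kappa$, with the following properties.*

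*The set $\mathcal G$ is a finite union of disjoint closed intervals of length at most $2\omega$. On each of them, $\psi(t):=\Psi(\rho t,0)_1$ is increasing, takes all values in $[-2,2]$, and satisfies $\psi'\le C/\omega$. For $t\in\mathcal G$, the trajectory from $(\rho t,0)$ is bounded by $C\log(L/\kappa)$.*

*Proof of Proposition 3.2.*

**Step 1: ordering the data.** Apply $x_2\mapsto x_2+\sum_{j\ne2}\lambda_j\tanh x_j$, with independent uniform $\lambda_j\in[0,1]$. If two inputs differ by at most $\delta/(2d)$ in every coordinate $j\ne2$, their new second coordinates differ by at least $\delta/2$. For any other pair, these coordinates are $N^{-3}$-close with probability at most $CN^{-3}/\delta<n^{-2}$.

At cost at most $d$, and after relabeling, we may thus assume that the points lie in $[-d,d]^d$ and have $N^{-3}$-separated second coordinates $\xi_1<\dots<\xi_n$. Split $[n]$ into consecutive nonempty groups $G_1,\dots,G_R$ of size at most $2k^{d+1}$.

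We use Proposition 3.1 with parameters $a_ie_2$, where now $a\in\mathbb R^n$. The second coordinates become

$$\xi_i(a)=\xi_i+(Ba)_i+O(e^{CA}|a|^2).$$

The scalar matrix $B$ satisfies $|B|\le e^{C\ell^2}$. By (3.4), each diagonal block $G_r\times G_r$ has an inverse of norm at most 2.

**Step 2: one scale for each group.** Let

$$W=e^{\beta+C_*\ell^2},\qquad D=\lceil4(R+1)\log W\rceil,$$

where $C_*\ge1$ is fixed in Step 3. Then $2^{-D}\le W^{-2R-2}$, and $D\le N^3$ for large $N$. Define

$$\Gamma(x)=\prod_{l=1}^D\frac{1+\tanh(x+l/D)}2,\qquad g_r(\xi)=\Gamma\big(Z_{N^6}(\xi-m_r)\big),\qquad m_r=\min_{i\in G_r}\xi_i-\tfrac12N^{-3}.$$

We have $\Gamma'=\Gamma\sum_l(1-\tanh(x+l/D))$ and $1\le Z_{N^6}'\le N^6$. The number $Z_{N^6}(\xi_i-m_r)$ lies in $[3\ell,6\ell+C]$ if $i$ belongs to $G_r$ or a later group, and is at most $-3\ell$ otherwise. It follows that $0\le g_r\le1$, $0\le g_r'\le N^C$ and $|g_r''|\le N^C$ on $\mathbb R$. Moreover, for $i\in G_{r'}$,

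$$\begin{aligned}g_r(\xi_i)&\ge\tfrac12,&g_r'(\xi_i)&\ge N^{-C}&&\text{if }r'\ge r,\\ g_r(\xi_i)&\le2^{-D},&g_r'(\xi_i)&\le N^C2^{-D}&&\text{if }r'<r.\end{aligned}\tag{3.6}$$

Consequently, $\chi_i:=\sum_rW^rg_r'(\xi_i)$ satisfies

$$N^{-C}W^r\le\chi_i\le N^CW^r\qquad(i\in G_r).\tag{3.7}$$

The exponents $C$ in these estimates do not depend on $C_*$.

The function $\Gamma$ has the form required in Lemma 3.1, with $h=1$ and $p(z)=\prod_l\frac12(1+\tau_l)(1+z)$. Hence the shear $x_1\mapsto x_1+sg_r(x_2)$ costs at most $C\ell+e^{CA}|s|$. We can therefore fix $\mu=e^{-CA}$ so that $\mu R(W^R+1)\le\frac14$ and these shears cost at most $C\ell$ whenever $|s|\le\mu(W^R+1)$.

For $|\theta_0|\le\frac12$ and $\theta\in[0,1]^R$, set

$$t_i=\theta_0+\mu\sum_{r=1}^R(W^r+\theta_r)\,g_r(\xi_i(a)).$$

Let $t_i^0$ be its value at $(a,\theta)=0$. Its linearization there is

$$\tilde t_i=t_i^0+\mu\chi_i(Ba)_i+\mu\sum_{r=1}^R\theta_rg_r(\xi_i).$$

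For $|a|\le e^{-CA}$, Taylor's formula gives

$$|t_i-\tilde t_i|\le e^{CA}(|a|+|\theta|)^2.\tag{3.8}$$

**Step 3: solving the linearized problem.** Apply Lemma 3.6 with $\kappa=1/(16n^2)$ and $L=\lceil C^*A\rceil$, where the large constant $C^*$ is chosen last. Put

$$\Omega=\omega W^R,\qquad I_i=[t_i^0-(R+1)\Omega,\ t_i^0+(R+1)\Omega].$$

For large $C^*$, these intervals lie in $[-1,1]$. They are translated by $\theta_0$, so Fubini's theorem provides $\theta_0\in[-\frac12,\frac12]$ with

$$\sum_i\operatorname{meas}(I_i\setminus\mathcal G)\le2n(R+1)\Omega\kappa\le\Omega/4.\tag{3.9}$$

Start from $(a,\theta)=0$. For $r=1,\dots,R$, make two choices.

1. Choose $\theta_r\in[0,\Omega/\mu]$ so that the current value of $\tilde t_i$ lies in $\mathcal G$ for all $i\in G_r$.
2. For $i\in G_r$, let $t_i^*$ be the solution of $\psi(t_i^*)=y^{(i)}$ in the same interval of $\mathcal G$. Choose $(a_i)_{i\in G_r}$ so that $\tilde t_i=t_i^*$ for all $i\in G_r$.

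The second choice is possible because the block $G_r\times G_r$ of $B$ is invertible. The required displacements are at most $2\omega$. By (3.7), $|a_i|\le\omega\mu^{-1}N^CW^{-r}$ on $G_r$, and for $j\in G_{r'}$ this choice changes $\tilde t_j$ by at most

$$\omega\,e^{C_2\ell^2}\,W^{r'-r}.\tag{3.10}$$

Here $C_2$ is independent of $C_*$. Fix $C_*=C_2+1$, so that $Re^{C_2\ell^2}/W\le e^{-\beta}/N$.

By (3.10), the choices of $a$ together move any $\tilde t_j$ by at most $\Omega$. The choices of $\theta$ together move it by at most $R\Omega$. So $\tilde t_j$ never leaves $I_j$.

This justifies the first choice. As $\mu\theta_r$ runs over $[0,\Omega]$, each $\tilde t_i$ with $i\in G_r$ moves within $I_i$ at speed at least $\frac12$. By (3.9), the excluded values of $\mu\theta_r$ have measure at most $\Omega/2$.

Finally, let $i\in G_r$. By (3.10) and (3.6), the rounds after the $r$-th change $\tilde t_i$ by at most

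$$R\omega e^{C_2\ell^2}W^{-1}+R\Omega2^{-D}\le2\omega e^{-\beta}/N.$$

**Step 4: the nonlinear problem.** Our parameters satisfy $|a|+|\theta|\le\omega e^{CA}$, with $C$ independent of $C^*$. For large $C^*$ they are admissible, and the error in (3.8) is at most $\omega^2e^{CA}\le\omega e^{-\beta}/N$. Thus

$$|t_i-t_i^*|\le3\omega e^{-\beta}/N.$$

Since $|\psi(t_i^*)|\le1$, Lemma 3.6 shows that $t_i^*$ is at distance at least $c\omega$ from the endpoints of its interval. Hence $t_i$ lies in that interval, and $|\psi(t_i)-y^{(i)}|\le e^{-\beta}/2$.

After the initial shear, the control consists of the following stages:

1. the control $u_a$ of Proposition 3.1;
2. the zoom $Z_\nu$ on $x_1$;
3. the translation of $x_1$ by $\rho\theta_0$, and the $R$ shears $x_1\mapsto x_1+\rho\mu(W^r+\theta_r)g_r(x_2)$;
4. the zoom $Z_\nu$ on $x_2$;
5. the map $\Psi$.

Before the last stage, the first two coordinates of point $i$ are within $C\nu$ of $(\rho t_i,0)$. The map $\Psi$ costs at most $CA\ell$. By (3.1), a choice $\nu=e^{-CA\ell}$ keeps the effect of this error below $e^{-\beta}/2$ throughout the last stage. The total cost is at most $CA\ell$, and each stage keeps the trajectories in $\{|x|\le C\ell^2\}$. ∎

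*Proof of Lemma 3.6.* Let $\eta=\kappa/(20L)$ and $\alpha=2+10\eta$. Let $\tilde{\mathcal B}$ be the approximation of $\mathcal B_{\alpha,1/4}$ given by Lemma 3.2, with scale $\rho$. Write $(t_j,s_j)=\tilde{\mathcal B}^j(t,0)$, viewed as functions of $t$.

We claim that $[-1,1]$ contains $2^j$ disjoint closed intervals on each of which $t_j$ increases from $-1$ to $1$, and

$$|s_j|\le\tfrac34,\qquad|s_j'|\le t_j',\qquad2^j\le t_j'\le(2+12\eta)^j.$$

This holds for $j=0$. Given one such interval, consider its two subintervals $\{t_j\ge\eta\}$ and $\{t_j\le-\eta\}$. On both, Lemma 3.2 yields

$$|t_{j+1}'-\alpha t_j'|\le2\eta t_j',\qquad|s_{j+1}'|\le(\tfrac14+2\eta)t_j',\qquad|s_{j+1}|\le\tfrac{11}{16}+\eta\le\tfrac34.$$

On the first, $t_{j+1}$ starts at or below $\alpha(\eta-\frac12)+\eta\le-1$ and ends at or above $\alpha/2-\eta\ge1$. The second is symmetric. Keeping the parts where $|t_{j+1}|\le1$ proves the claim.

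Let $\mathcal G$ be the union of the intervals of generation $L$. Each has length at most $2\omega$, and their total length is at least $2(1+6\eta)^{-L}\ge2-\kappa$. On them, $t_L'\le2/\omega$.

Let $\Psi$ consist of these $L$ iterations followed by $Z_{4/\rho}$ on $x_1$. Then $\psi=\operatorname{arsinh}(4\rho^{-1}\sinh(\rho t_L))$, which has the required properties because $\operatorname{arsinh}4>2$. For $t\in\mathcal G$, the trajectory returns to $[-\rho,\rho]^2$ after each iteration. Its bound thus follows from (3.1). ∎

### 3.4. Proof of Theorem 2.2

**Lemma 3.7.** *Let $S,\Lambda\ge1$, $r_0,\varepsilon\in(0,1]$ and $\mathcal X\subset[-S,S]^d$. Consider the real systems $\dot z=g(t,z)$, measurable in $t$, with the following properties:*

- *$g(t,\cdot)$ extends holomorphically to the complex $r_0$-neighborhood of $[-S,S]^d$;*
- *$|g(t,z)|\le m(t)$ on this neighborhood, with $\int m\le\Lambda$;*
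- *the trajectories from $\mathcal X$ stay in $[-S,S]^d$.*

*Their flow maps, restricted to $\mathcal X$, can be split into at most $\exp\big(C_{r_0}S^d\Lambda(\Lambda+\log\frac1\varepsilon)^{d+1}\big)$ classes of uniform diameter at most $\varepsilon$.*

*Proof.* Constants may depend on $r_0$. Cut the time interval into $J=\lceil4\Lambda/r_0\rceil$ pieces on each of which $\int m\le r_0/4$. The flow $\Theta$ over one piece is holomorphic on the $r_0/2$-neighborhood of the cube, where $|\Theta-\mathrm{id}|\le1$. By Cauchy's estimates, $\Theta$ is $C_3$-Lipschitz on the cube for some $C_3\ge1$.

Cover the cube by $CS^d$ cubes of half-side $r_0/8$ centered in it. On the one centered at $z_0$, expand $\Theta-\mathrm{id}$ in the variable $2(z-z_0)/r_0$. This variable has norm at most $\frac14$, and the coefficients are bounded by 1. For $\eta\le\frac12$, the map $\Theta$ is therefore determined within $\eta$ by its coefficients of degree at most $C\log\frac1\eta$, rounded to multiples of $c\eta$. The maps $\Theta$ thus fall into at most $\exp(CS^d\log^{d+1}\frac1\eta)$ classes of diameter at most $\eta$.

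If two systems have the same sequence of $J$ classes, their flow maps differ by at most $JC_3^J\eta$ on $\mathcal X$. It remains to take $\eta=\varepsilon(2C_3)^{-J}$. ∎

*Proof of Theorem 2.2.* In the variable $z=\tanh x$, system (1.1) reads

$$\dot z_j=(1-z_j^2)\,(wz+b)_j.$$

Its trajectories stay in $[-1,1]^d$. On the complex 1-neighborhood of this cube, the field is bounded by $10\|u(t)\|_1$.

By (3.1), final states satisfy $|x|\le1+\Lambda$. On this set, $|x-x'|\le e^{2+2\Lambda}|\tanh x-\tanh x'|$. Lemma 3.7, with $S=r_0=1$, budget $10\Lambda$ and accuracy $\varepsilon e^{-2-2\Lambda}$, gives (2.1).

Composition with the loss does not increase covering numbers. By symmetrization and Dudley's entropy integral [23, Chapters 4–5], the expected supremum over $\|u\|\le\Lambda$ of the left-hand side of (2.2) is at most

$$\frac C{\sqrt n}\int_0^1\sqrt{\Lambda\big(\Lambda+\log\tfrac1\varepsilon\big)^{d+1}}\,d\varepsilon\le C\sqrt{\frac{\Lambda^{d+2}}n}.$$

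By the bounded differences inequality, this supremum exceeds its mean by more than $\sqrt{(s+\Lambda)/(2n)}$ with probability at most $e^{-s-\Lambda}$. A union bound over integers $\Lambda\ge1$ gives (2.2). ∎

### 3.5. Proof of Theorem 2.1

**Proof of (ii).** Let $k=n^{1/(d+1)}$ and $o^{(i)}=(i/n)e_1$. By reversibility, it suffices to steer any $\delta$-separated configuration exactly to $(o^{(i)})_i$.

Apply Proposition 3.1 to the points $o^{(i)}$, taken as a single group. Set $F(a)=(\Phi_{u_a}(o^{(i)})-o^{(i)})_i$ and $\varrho=\frac14e^{-C_0k\ell^3}$. By (3.3) and (3.4),

$$|F(a)-a|\le\tfrac34\varrho\qquad\text{for }|a|\le\varrho.$$

For $|v|\le\varrho/4$, the continuous map $a\mapsto a-F(a)+v$ thus sends the ball $\{|a|\le\varrho\}$ into itself. Brouwer's theorem gives a solution of $F(a)=v$. Reversing time, every configuration within $\varrho/4$ of $(o^{(i)})_i$ can be steered exactly to it at cost $Ck\ell^3$.

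To enter this neighborhood, use Proposition 3.2 with labels $i/n$ and $\beta=\log(4/\varrho)\le N$. Here $R=1$, so the cost is at most $Ck\ell^5$. Then apply $Z_\nu$ to the coordinates $2,\dots,d$, with $\nu=\varrho e^{-C\ell^2}$, at cost at most $Ck\ell^3$.

**Proof of (i).** Let $\beta=\log\frac1\varepsilon$. If $\beta\ge n^{1/(d+1)}$, apply (ii) with the targets $y^{(i)}e_1+(i/n)e_2$. Inputs and targets are $\delta/n$-separated, which at most doubles $\ell$.

Otherwise, take $k=(n\beta)^{1/(d+2)}\ge\beta$ in Proposition 3.2. Then $R=\lceil k/\beta\rceil\le2k/\beta$, so $A\le Ck\ell^3$ and the cost is at most $Ck\ell^4$.

**Proof of (iii).** Fix an integer $\beta\in[4,n^{1/(d+1)}]$, and let $k=(n\beta)^{1/(d+2)}\ge\beta$. For $c$ small and $n$ large, (2.1) gives

$$\log\mathcal N(\mathscr F_{ck},e^{-\beta})\le n\beta/4.$$

Suppose a control of cost at most $ck$ has mean squared error at most $e^{-2\beta}$. Then the label vector lies in one of at most $e^{n\beta/4}$ fixed Euclidean balls of radius $2e^{-\beta}\sqrt n$. Each ball has probability at most $(\sqrt{2\pi e}\,e^{-\beta})^n\le e^{-n\beta/2}$.

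Summing over $\beta$ gives a failure probability of at most $\sum_{\beta\ge4}e^{-n\beta/4}\le2e^{-n}$. For a given $\varepsilon$, use $\beta=\lfloor\min\{\log\frac1\varepsilon,n^{1/(d+1)}\}\rfloor$.

**Proof of (iv).** For $\Lambda=cn^{1/(d+2)}$ with $c$ small, (2.1) provides a $\frac14$-net of $\mathscr F_\Lambda$ with at most $e^{n/16}$ elements. If a predictor in $\mathscr F_\Lambda$ has the stated margins, some element of the net has the correct sign at $3n/4$ points or more. By Hoeffding's inequality, each element does so with probability at most $e^{-n/8}$. A union bound concludes. ∎

### 3.6. Proofs of the corollaries

*Proof of Corollary 2.1.* As competitors in (1.2), we use the controls of Theorem 2.1(i). We run them at amplitude $M$, extend them by zero and restrict them to $[0,T]$.

(i) Take $\varepsilon=1/T$ and write $\mathsf K=\mathsf K(n,1/T)$. The control is active for a time at most $C\mathsf K\ell^5/M$, during which $\mathscr E\le C\ell^4$. Afterwards $\mathscr E\le T^{-2}$. Hence $\mathscr J_T(u_T)\le C_M\mathsf K\ell^9$, and (1.3) gives the upper bounds.

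Since $\mathsf K\le N^{1/3}$ and $T\ge N$, it also follows that $\mathscr E(T^*)\le T^{-1/2}$ for large $n$. Theorem 2.1(iii) then yields

$$MT^*=\|u_T\|\ge c\,\mathsf K(n,T^{-1/4})\ge\tfrac c2\,\mathsf K.$$

(ii) Take $\varepsilon=e^{-4}$. Along this control $\mathscr E\le C\ell^2$, and at its end all margins exceed $\frac12$. Follow it by the zoom $Z_T$ on $x_1$. Once a cost $s$ has been spent on this zoom, the margins are at least $Z_{e^s}(\frac12)\ge s$, so $\mathscr E\le e^{-s}$. Therefore

$$\mathscr J_T(u_T)\le C_M\big(n^{1/(d+2)}\ell^7+\log T\big).$$

Again (1.3) gives the upper bounds, and $\mathscr E(T^*)\le T^{-1/2}$ for large $n$. At least three quarters of the final margins then exceed $\frac12$, so $MT^*\ge cn^{1/(d+2)}$ by Theorem 2.1(iv). Finally, (3.1) gives $\mathscr E(T^*)\ge\log(1+e^{-1-MT^*})$, whence $MT^*\ge\frac12\log T-2$. ∎

*Proof of Corollary 2.2.*

**Lower bound.** For small $\varepsilon$, the class $\mathcal H^\alpha$ contains $\exp(c\varepsilon^{-d/\alpha})$ functions at mutual distance greater than $4\varepsilon$ in $L^1$ for the normalized measure. They are obtained, as usual, by placing signed bumps on a grid of mesh $C\varepsilon^{1/\alpha}$ and applying the Gilbert–Varshamov bound.

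If all of them lie within $\varepsilon$ of $\mathscr F_\Lambda$, then (2.1) forces

$$c\varepsilon^{-d/\alpha}\le C\Lambda\big(\Lambda+\log\tfrac1\varepsilon\big)^{d+1}.$$

This fails for $\varepsilon=c'\Lambda^{-\alpha(d+2)/d}$ with $c'$ small.

**Upper bound.** Let $n=2^{qd}$ be large. Partition $[-1,1]^d$ into $n$ cells according to the first $q$ binary digits of each $\mathsf h_j=\frac12(1+\sinh x_j/\sinh1)$. The cells have diameter at most $Cn^{-1/d}$. Consider the following program $F$.

1. Divide every coordinate by $\sinh1$.
2. For each $j\ne2$, make $q$ shifts from $j$ to 2 and reset coordinate $j$.
3. Make $qd$ shifts from 2 to 1 and reset coordinate 2.

This program writes the $qd$ digits of the cell into the first coordinate and erases everything else. So $\operatorname{arsinh}F(\sinh x)$ is constant on each open cell, and its $n$ values are $1/n$-separated points of $[-1,1]^d$. Label each of them by a value of $f$ on its cell. Theorem 2.1(i) fits these labels within $1/n$ by a flow map $\Phi$ of cost at most $\Lambda_1=Cn^{1/(d+2)}\log^6n$.

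Let $\eta=e^{-2\Lambda_1}$. During the program, the expansion of each coordinate consists of at most $qd$ digits followed by a tail, which is some $\{2^q\mathsf h_j\}$ or $\frac12$. No digit of a tail is ever shifted. Thus $\sinh x$ is $\eta$-regular whenever $\operatorname{dist}(2^q\mathsf h_j,\mathbb Z)\ge n\eta$ for all $j$. This excludes a set of measure at most $Cn\eta$.

Let $H$ be given by Lemma 3.3. The map $\Phi\circ H$ costs at most $C\Lambda_1\log n$. By (3.1), its first coordinate is within

$$Cn^{-\alpha/d}+n^{-1}+e^{\Lambda_1}\eta$$

of $f$ outside the excluded set, and is bounded by $C\Lambda_1\log n$ on that set. The $L^p$ error is therefore at most $Cn^{-\alpha/d}$, at a cost of at most $Cn^{1/(d+2)}\log^7n$. Taking the largest $q$ allowed by the budget $\Lambda$ proves the claim for large $\Lambda$. For bounded $\Lambda$, the zero control suffices. ∎

## 4. Concluding remarks

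### 4.1. Epilogue

Up to logarithms, a control of cost $\Lambda$ for (1.1) can fit $\Lambda^{d+1}$ arbitrary real labels or $\Lambda^{d+2}$ arbitrary binary labels, and no more. The same count governs the stopping time of $\ell^1$-penalized training, the sample complexity and the approximation rate. The width enters all of them through the exponent.

### 4.2. Outlook

1. Our upper and lower bounds differ by powers of $\ell$, which we have not optimized. We do not know whether some power of $\log n$ is necessary.
2. The constants depend on $d$. The regime in which $d$ grows with $n$ remains open, as does the sharp rate for vector-valued labels at intermediate accuracy.
3. The construction uses the addition formula for $\tanh$. It would be interesting to identify the analytic activations that share its exponents, and to find the exponent for the architecture of Remark 3.
4. The controls rely on exponentially small perturbations. We have not studied the minimal cost when the dynamics are noisy, or whether gradient methods can approach it.
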